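# Bandwidth thresholds for the local Kendall test of monotonicity of regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the supremum of the locally weighted Kendall's tau process of Ghosal, Sen and van der Vaart (2000) when the regression function is constant. The design density is continuous and positive on the interval of interest, and the kernel has compact support and a derivative of bounded variation. Their Gumbel limit was proved for bandwidths with $h\log n\to0$ and $nh^2/(\log n)^4\to\infty$. We show that it holds whenever $h\to0$ and $nh/(\log n)^2\to\infty$, and that it holds with a corrected centering whenever $h\to0$ and $nh/\log n\to\infty$. If an explicit kernel constant is nonzero, as it is for the Epanechnikov kernel, both growth conditions are necessary among bandwidths with $h\to0$ and $nh\ge c_0\log n$, for some constant $c_0$.

*Key words and phrases.* Cumulants, extreme values, Kendall's tau, monotone regression, saddlepoint approximation, U-process.

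## 1. Introduction

Let a response $Y$ depend on a real covariate $X$ through

$$Y=m(X)+\varepsilon, \tag{1.1}$$

with $\varepsilon$ independent of $X$. We wish to decide from $n$ observations whether $m$ is nondecreasing on $T=[a,b]$. Ghosal, Sen and van der Vaart (2000), henceforth GSV, compute a standardized Kendall's tau in a moving window of half-width $h=h_n$, and reject when the largest discordance $S_n$ is too large. A constant $m$ is least favorable. For that case, their Theorem 4.2 gives explicit constants $a_n,b_n$ such that

$$P\{a_n(S_n-b_n)\le x\}\to\exp(-e^{-x}), \tag{1.2}$$

provided that

$$h\log n\to0,\qquad nh^2/(\log n)^4\to\infty. \tag{1.3}$$

Thus each window must hold more than $\sqrt n$ observations. Narrow violations of monotonicity call for narrow windows, so it is natural to ask how small $h$ may be.

Later work has developed the test in several directions. Dümbgen (2002) combines local rank statistics over many scales, Lee, Linton and Whang (2009) treat stochastic monotonicity, and Chetverikov (2019) constructs adaptive tests with bootstrap critical values. Closest to our question is the Gaussian and bootstrap approximation of Chen and Kato (2020) for local U-processes. It admits smaller bandwidths than (1.3), but still needs $nh$ to grow like a power of $n$. The Gaussian approximation of Imai and Koike (2025), applied to a grid of $p$ windows, has an error term of order $\{(\log p)^5/(nh)\}^{1/4}$. Liu, Shao and Xu (2026) obtain moderate deviations for a single double-index permutation statistic. Non-Gaussian corrections to the law of a maximum have been studied for standardized increments of random walks by Kabluchko and Wang (2014), and for smooth, approximately Gaussian fields by Nardi, Siegmund and Yakir (2008) and Chamandy, Worsley, Taylor and Gosselin (2008). The saddlepoint form of Rice's formula used below follows the idea of the last two papers.

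Here we locate the bandwidth thresholds for $S_n$. Assume conditions (C1) and (C2) of Section 2, let $m$ be constant, and let $h\to0$. We prove the following.

1. The limit (1.2) holds if $nh/(\log n)^2\to\infty$. With a corrected centering, it holds if $nh/\log n\to\infty$.
2. If $nh/(\log n)^2$ has a finite positive limit, the Gumbel law in (1.2) is shifted by an explicit amount, which depends on the design density and a kernel constant $\kappa$.
3. If $\kappa\ne0$, both conditions in 1 are necessary among bandwidths with $nh\ge c_0\log n$, for some $c_0$. When $\log n\ll nh\ll(\log n)^2$, the level of the GSV test tends to $0$ if $\kappa<0$ and to $1$ if $\kappa>0$. Both signs occur.

A lower bound of order $\log n$ on $nh$ is unavoidable, since otherwise some windows are empty. We do not identify the limit law when $nh$ is exactly of that order.

The proof uses neither a Gaussian coupling nor a reduction to the Hájek projection. Indeed, the degenerate part of the U-statistic contributes to $\kappa$. We condition on the design and tilt the law of the full statistic. The tilt is controlled by the spanning tree bound of Féray, Méliot and Nikeghbali (2016), and exceedances are counted through their sojourn times, as in Berman (1982).

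Section 2 fixes the notation. Section 3 gives a Poisson approximation with vanishing relative error, from which Section 4 derives the results above. Section 5 treats the time spent statistic and its integrated versions. The lemmas are proved in Section 6, with the help of cumulant bounds collected in the Appendix.

## 2. The test statistics

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. from (1.1), where $\varepsilon$ has a continuous distribution function $G$. We assume throughout:

**(C1)** $X$ has a density $f$ on $\mathbb R$ that is positive and continuous at every point of $T$.

**(C2)** The kernel $k$ is a symmetric probability density vanishing outside $[-1,1]$. It is absolutely continuous on $\mathbb R$, and $k'$ has bounded variation.

Condition (C2) covers every kernel allowed by GSV whose second derivative is integrable on $(-1,1)$, and also the triangular kernel. With $k_n(x)=h^{-1}k(x/h)$, put

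$$U_n(t)=\frac2{n(n-1)}\sum_{i<j}\operatorname{sign}(Y_j-Y_i)\operatorname{sign}(X_i-X_j)k_n(X_i-t)k_n(X_j-t),$$

$$\hat\sigma_n^2(t)=\frac4{3n(n-1)(n-2)}\sum_{i,j,l\text{ distinct}}\operatorname{sign}(X_i-X_j)\operatorname{sign}(X_i-X_l)\,k_n^2(X_i-t)k_n(X_j-t)k_n(X_l-t).$$

Let $Z_n(t)=\sqrt n\,U_n(t)/\hat\sigma_n(t)$, with $Z_n(t)=0$ if $\hat\sigma_n^2(t)\le0$. The supremum statistic is $S_n=\sup_TZ_n$.

If $m$ is nondecreasing on $[a-h,b+h]$, replacing $Y_i$ by $\varepsilon_i$ cannot decrease any summand of $U_n(t)$. Hence a test that rejects for large $S_n$, given the design, has its largest null rejection probability at $m\equiv0$. **We take $m\equiv0$ from now on.**

Define

$$q(x)=\int\operatorname{sign}(x-y)k(y)\,dy,\qquad \phi=kq,\qquad \psi(x)=k(x)\int\operatorname{sign}(x-y)k(y)\phi(y)\,dy,$$

$$\lambda=\frac{\int\phi'^2}{\int\phi^2},\qquad \kappa=\frac{\int(2\psi^2+4\phi^2\psi-\phi^4)}{20\,(\int\phi^2)^2}. \tag{2.1}$$

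For the kernels of GSV that satisfy (C2), integration by parts shows that $\lambda$ is the constant in their (4.8). With $\ell=(b-a)/h$, the constants in (1.2) are

$$a_n=\sqrt{2\log\ell},\qquad b_n=a_n+a_n^{-1}\log(\sqrt\lambda/2\pi).$$

Our basic bandwidth condition is

$$h\to0,\qquad nh/\log n\to\infty. \tag{2.2}$$

Write

$$N=nh,\qquad \delta=a_n/\sqrt N,\qquad \omega=\sup\{|f(x)-f(t)|:t\in T,\ |x-t|\le4h\},\qquad \eta=\sqrt{\omega+\delta}.$$

Under (2.2), $\delta$, $\omega$ and $\eta$ tend to zero.

We measure distance in units of $h$. Let $x_i=X_i/h$, $J=[a/h,b/h]$ and $N_s=Nf(hs)$ for $s\in J$. The variables $\xi_i=1-2G(\varepsilon_i)$ are i.i.d. uniform on $[-1,1]$ and independent of the design. For an antisymmetric matrix $H$, set

$$V(H)=\sum_{i<j}H_{ij}\operatorname{sign}(\xi_i-\xi_j).$$

Let $P_X$ and $E_X$ denote probability and expectation given the design. Put

$$B_{ij}(s)=\operatorname{sign}(x_i-x_j)k(x_i-s)k(x_j-s),\qquad \sigma^2(s)=E_XV(B(s))^2,$$

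$$A(s)=B(s)/\sigma(s),\qquad W(s)=V(A(s)),$$

with $0/0=0$. Thus $W(s)$ is $U_n(hs)$ divided by its exact conditional standard deviation.

Below, $\mathcal E$ and $\mathcal N$ are independent standard exponential and standard normal variables. We write $y_+^0=1\{y>0\}$, and $c,C$ are positive constants that may change from line to line.

## 3. Poisson approximation

Condition (2.2) is in force in this section. Define

$$I_s(u)=\sup_{\theta\ge0}\{\theta u-\log E_Xe^{\theta W(s)}\},\qquad M_n(u)=\frac{\sqrt\lambda}{2\pi}\int_Je^{-I_s(u)}\,ds .$$

The function $M_n$ is nonincreasing and is determined by the observed design. To define a nonrandom counterpart, let

$$\Delta_s=\frac1N+\sup_{\mathcal J\subset[s-3,s+3]}\Big|\frac{\#\{i:x_i\in\mathcal J\}}{N_s}-|\mathcal J|\Big|,$$

where $\mathcal J$ runs over intervals. Put

$$\tilde M_n(u)=\frac{\sqrt\lambda}{2\pi}\int_Je^{-I_s(u)}1\{\Delta_s\le\eta\}\,ds,\qquad \bar M_n(u)=E\tilde M_n(u).$$

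**Theorem 3.1.** *Assume (2.2), and let $u=u_n$ be nonrandom with $u_n/a_n$ bounded away from $0$ and $\infty$. Then*

$$\frac{P_X(S_n>u)}{1-e^{-M_n(u)}}\to_p1,\qquad \frac{M_n(u)}{\bar M_n(u)}\to_p1,\qquad \frac{P(S_n>u)}{1-e^{-\bar M_n(u)}}\to1 .$$

The error is relative, so the theorem also covers tail probabilities as small as any fixed power of $h$. The proof has four parts:

1. an expansion of $I_s(u)$;
2. a bound showing that $e^{-I_s(u)}$ is, on average, nearly constant over distances of order $1/u$;
3. the probability of an exceedance in a bounded interval;
4. concentration of $M_n(u)$.

These are Lemmas 3.1–3.4, which are proved in Section 6. Let $\mathcal G=\{\sup_J\Delta_s\le\eta\}$ and $g(s)=e^{-I_s(u)}$. For an interval $\mathcal J\subset J$, put

$$M(\mathcal J)=\frac{\sqrt\lambda}{2\pi}\int_{\mathcal J}g,\qquad \Theta(\mathcal J)=\frac{\int_{\mathcal J}|g'|}{u\int_{\mathcal J}g}.$$

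All order terms are uniform in $s$, in $u\in[ca_n,Ca_n]$, and over the designs in the event under consideration.

**Lemma 3.1.** *For every $K$, $P(\mathcal G^c)=O(\ell^{-K})$. If $\Delta_s\le\eta$, then $Z_n(hs)=(1+O(1/N))W(s)$, the supremum defining $I_s(u)$ is attained at a unique point $\theta_s$, and*

$$I_s(u)=\frac{u^2}2-\frac{\kappa u^4}{N_s}+O(u^2\delta^2\Delta_s+u^2\delta^4), \tag{3.1}$$

$$\partial_uI_s(u)=\theta_s=u-\frac{4\kappa u^3}{N_s}+o(u\delta^2). \tag{3.2}$$

**Lemma 3.2.** *On $\mathcal G$, the function $g$ is Lipschitz and $|g'|\le Cu^2g$. Moreover, $E[\Theta(J)^2;\mathcal G]=O(\delta^2)$.*

**Lemma 3.3.** *Consider any sequence of designs in $\mathcal G$ and intervals $\mathcal J\subset J$ with $2\le|\mathcal J|\le8$.*

*(a) We have $P_X(\max_{\mathcal J}W>u)\le\{1+o(1)+C\Theta(\mathcal J)\}M(\mathcal J)$.*

*(b) If $\Theta(\mathcal J)\to0$, then $P_X(\max_{\mathcal J}W>u)\sim M(\mathcal J)$. Conditionally on this exceedance, for every $p\ge0$,*

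$$u^{p+1}\int_{\mathcal J}(W(s)-u)_+^p\,ds\to_d c_p\mathcal E^{p+1/2},\qquad c_p=\sqrt{2/\lambda}\int_{-1}^1(1-y^2)^p\,dy.$$

**Lemma 3.4.** *We have $\operatorname{var}\tilde M_n(u)=o(\bar M_n(u)^2)$ and*

$$\log\bar M_n(u)=\log\frac{\sqrt\lambda}{2\pi}+\frac{a_n^2-u^2}2+\Lambda_n(u)+O(r_n)+o(1), \tag{3.3}$$

*where*

$$\Lambda_n(u)=\log\Big\{\frac1{b-a}\int_a^b\exp\Big(\frac{\kappa u^4}{Nf(t)}\Big)dt\Big\},\qquad r_n=\frac{a_n^6}{N^2}+\frac{\omega a_n^4}N .$$

**Proof of Theorem 3.1.** The second assertion follows from Lemma 3.4, since $M_n=\tilde M_n$ on $\mathcal G$.

By (3.3), $P(\mathcal G^c)=o(\min(1,\bar M_n(u)))$. By (3.2), multiplying $u$ by $1+O(1/N)$ multiplies $\bar M_n(u)$, and $M_n(u)$ on $\mathcal G$, by $1+O(\delta^2)$. In view of Lemma 3.1, we may therefore replace $S_n$ by $\max_JW$.

Fix a design in $\mathcal G$ with $\Theta(J)\le\delta^{1/2}$. Such designs have probability tending to one by Lemma 3.2. Write $M=M_n(u)$. Divide $J$ into intervals $\mathcal J_j$ of equal length in $(2,4]$, and put $E_j=\{\max_{\mathcal J_j}W>u\}$ and $p_j=P_X(E_j)$.

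Since $\sum_j\Theta(\mathcal J_j)M(\mathcal J_j)=\Theta(J)M$, the intervals with $\Theta(\mathcal J_j)>\delta^{1/4}$ contribute $o(M)$ to $\sum_j\{1+\Theta(\mathcal J_j)\}M(\mathcal J_j)$. Applying Lemma 3.3(a) to these intervals and Lemma 3.3(b) to the others gives

$$\sum_j|p_j-M(\mathcal J_j)|=o(M).$$

The same argument applies to the intervals $\mathcal J_j\cup\mathcal J_{j+1}$. By inclusion–exclusion,

$$\sum_jP_X(E_j\cap E_{j+1})=o(M). \tag{3.4}$$

Also, $\max_jp_j\le Cu^2\max_Jg\to0$ by Lemmas 3.1, 3.2 and 3.3(a).

Given the design, $E_j$ is independent of the family $\{E_l:|l-j|\ge2\}$. For such events, with $\bar p=\sum_jp_j$, Theorem 1 of Arratia, Goldstein and Gordon (1989) states that

$$\Big|P_X\Big(\bigcap_jE_j^c\Big)-e^{-\bar p}\Big|\le\frac{1-e^{-\bar p}}{\bar p}\Big\{\sum_{|j-l|\le1}p_jp_l+\sum_{|j-l|=1}P_X(E_j\cap E_l)\Big\}. \tag{3.5}$$

The expression in braces is $o(M)$, and $\bar p\sim M$. This proves the first assertion.

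For the third, we pass to subsequences. If $\bar M_n(u)$ stays away from zero, bounded convergence applies. If $\bar M_n(u)\to0$, Fatou's lemma gives the lower bound. For the upper bound, Lemma 3.3(a) and the Cauchy–Schwarz inequality give

$$P(\max_JW>u)\le(1+o(1))\bar M_n(u)+C\{E[\Theta(J)^2;\mathcal G]\,E\tilde M_n(u)^2\}^{1/2}+P(\mathcal G^c).$$

The right side is $(1+o(1))\bar M_n(u)$ by Lemmas 3.2 and 3.4. □

## 4. Distribution of the supremum statistic

**Theorem 4.1.** *Assume (2.2). For large $n$, the equation $\bar M_n(\beta_n)=1$ has a unique solution in $[a_n/2,2a_n]$, and for every $x$,*

$$P\{a_n(S_n-\beta_n)\le x\}\to\exp(-e^{-x}). \tag{4.1}$$

*The same limit holds conditionally on the design, in probability. Furthermore,*

$$a_n(\beta_n-b_n)=\Lambda_n(a_n)+O(r_n)+o(1). \tag{4.2}$$

*For $0<\alpha<1$, the test that rejects when $1-e^{-M_n(S_n)}\le\alpha$ has asymptotic level $\alpha$.*

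**Proof.** By (3.2), $\bar M_n$ is continuous and strictly decreasing on $[a_n/2,2a_n]$. By (3.3), $\log\bar M_n(u)=(a_n^2-u^2)/2+o(a_n^2)$. Hence $\beta_n$ exists, is unique, and satisfies $\beta_n\sim a_n$.

Now (3.2) gives $\bar M_n(\beta_n+x/a_n)\to e^{-x}$, and Theorem 3.1 yields both forms of (4.1). It also yields $M_n(\beta_n+x/a_n)\to_pe^{-x}$. Since $M_n$ is monotone, $M_n(S_n)\to_d\mathcal E$, which proves the statement about the test.

Taking $u=\beta_n$ in (3.3) first gives $\beta_n-a_n=O(a_n\delta^2+a_n^{-1})$. It follows that $(\beta_n-a_n)^2$ and $\Lambda_n(\beta_n)-\Lambda_n(a_n)$ are both $O(a_n^2\delta^4)+o(1)$. As $a_n^2\delta^4\le r_n$, substituting back into (3.3) gives (4.2). □

We can now describe what happens with the original centering $b_n$.

**Theorem 4.2.** *Assume (2.2).*

*(a) If $nh/(\log n)^2\to\infty$, then (1.2) holds. If $\kappa=0$ and $f$ is Hölder continuous near $T$, the condition $nh/(\log n)^{3/2}\to\infty$ suffices.*

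*(b) If $nh/(\log n)^2\to c\in(0,\infty)$, then*

$$P\{a_n(S_n-b_n)\le x\}\to\exp(-\vartheta e^{-x}),\qquad \vartheta=\frac1{b-a}\int_a^b\exp\Big(\frac{4\kappa}{cf(t)}\Big)dt .$$

*In particular, the GSV test of nominal level $\alpha$ has limiting level $1-(1-\alpha)^\vartheta$.*

*(c) If $nh/(\log n)^2\to0$, then $a_n(S_n-b_n)$ tends in probability to $-\infty$ when $\kappa<0$, and to $+\infty$ when $\kappa>0$.*

**Proof.** In (a), the right side of (4.2) tends to zero, because $a_n^2=O(\log n)$. In (b) and (c), we have $a_n^2\sim2\log n$ and $r_n=o(a_n^4/N)$. In (b), therefore, the right side of (4.2) tends to $\log\vartheta$. In (c), $\Lambda_n(a_n)$ has the sign of $\kappa$ and is of exact order $a_n^4/N\to\infty$. □

The next result shows that neither threshold can be lowered.

**Theorem 4.3.** *Let $\kappa\ne0$. There is a constant $c_0$, depending on $k$, $f$ and $T$, with the following property. For bandwidths such that $h\to0$ and $nh\ge c_0\log n$:*

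*(a) the limit (4.1) holds for some nonrandom centering if and only if $nh/\log n\to\infty$;*

*(b) the limit (1.2) holds if and only if $nh/(\log n)^2\to\infty$.*

**Proof.** Part (b) follows from (a) and Theorem 4.2, applied along subsequences. Sufficiency in (a) is Theorem 4.1.

Suppose that necessity in (a) fails for every $c_0$. Then there are finite constants $c_j\to\infty$ with the following property. For each $j$, along some sequence of sample sizes, there are bandwidths with $nh/\log n\to c_j$ and centerings $\beta'$ for which (4.1) holds. Along this sequence, $c_j\delta^2\to2$. Choose one term $n_j$ from it, increasing in $j$ and so large that

- $|c_j\delta^2-2|\le1/j$, $nh/\log n\ge c_j/2$ and $a_n\ge c_j^2$;
- $-e^x\log P(S_n\le\beta'+x/a_n)$ is within $1/j$ of $1$ for $x=0$ and $x=c_j$.

The diagonal sequence satisfies (2.2). Along it, Theorem 4.1 gives $a_n(\beta'-\beta_n)\to0$, and Theorem 3.1 gives

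$$e^{c_j}\,M_n(\beta'+c_j/a_n)/M_n(\beta')\to_p1. \tag{4.3}$$

We compute this ratio in a second way. Let $\kappa^*=\max_T\kappa/f$, which is nonzero. We have $a_n^2\delta^2\to\infty$ and $c_j=o(a_n^2\delta^2)$. By (4.2) and Laplace's method, every $u\in[\beta',\beta'+c_j/a_n]$ equals $a_n\{1+(\kappa^*+o(1))\delta^2\}$. Integrating (3.2) over this interval gives, on $\mathcal G$,

$$I_s(\beta'+c_j/a_n)-I_s(\beta')=c_j+2\kappa^*-8\kappa/f(hs)+o(1).$$

By (3.1), the probability density on $J$ proportional to $e^{-I_s(\beta')}$ concentrates where $\kappa/f(hs)=\kappa^*+o(1)$. Hence the left side of (4.3) tends to $e^{6\kappa^*}\ne1$, a contradiction. □

**Remark 4.1.** For the Epanechnikov kernel, put $y=1-x^2$. Then $\phi^2=\frac9{64}y^2(4-3y^2-y^3)$ and $\psi=-\frac9{64}y^4(1+\frac38y)$. With $m_j=\int_0^1y^jdx=\prod_{i=1}^j2i/(2i+1)$,

$$\kappa=\frac{-16m_4+8m_6+2m_7+5m_8+4m_9+\frac{25}{32}m_{10}}{40(4m_2-3m_4-m_5)^2}\approx-0.0247 .$$

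Positive values also occur. Let $k_0$ be a smooth unimodal kernel that is positive on $(-1,1)$, and put

$$k(x)=(1-\tau)k_0(x)+\tau^{-3/2}k_0(\tau^{-5/2}x).$$

On $|x|\le\tau^{5/2}$ we have $|q|\le C\tau$ and $|\psi|\ge ck$. Hence, as $\tau\to0$, $\int\phi^4=O(1)$ and $\int\psi^2\ge c\tau^{-1/2}$. Since $2\psi^2+4\phi^2\psi-\phi^4\ge\psi^2-5\phi^4$, we get $\kappa>0$ for small $\tau$. By continuity, some mixture of this kernel and the Epanechnikov kernel has $\kappa=0$. The Hájek projection alone would produce only the term $-\phi^4$ in (2.1), and would always predict a negative sign.

**Remark 4.2.** Suppose that $nh\le c\log n$, where $2c\min_Tf<1$. Near a minimum of $f$, we can place order $n/\log n$ disjoint intervals of length $2c(\log n)/n$, each empty with probability at least $n^{-\gamma}$ for some $\gamma<1$. These events are negatively correlated, so with probability tending to one some window is empty. There the ratio defining $Z_n$ is $0/0$.

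## 5. The time spent statistic

GSV also consider the time that $Z_n$ spends above a high level. At the end of their Section 6, they propose integrated powers of the excess, but leave their limit laws open. The following theorem covers all powers, at levels near $\beta_n$.

**Theorem 5.1.** *Assume (2.2). Let $p\ge0$ and $u_n=\beta_n+(x+o(1))/a_n$. Then*

$$h^{-1}a_n^{p+1}\int_T(Z_n(t)-u_n)_+^p\,dt\to_d c_p\sum_{j=1}^{\Pi}\mathcal E_j^{p+1/2},$$

*where $\Pi$ is Poisson with mean $e^{-x}$, the $\mathcal E_j$ are standard exponential, and all these variables are independent. If $nh/(\log n)^2\to\infty$, then $\beta_n$ may be replaced by $b_n$.*

**Proof.** On $\mathcal G$, the integral lies between $1+o(1)$ times the corresponding integrals for $W$ at the levels $u_n(1\pm C/N)$. These levels have the same form as $u_n$, so it suffices to treat $W$.

Use the designs and intervals from the proof of Theorem 3.1, and put $\Sigma^{(j)}=u^{p+1}\int_{\mathcal J_j}(W-u)_+^p$. Let $\mathcal E_j'$ be new independent standard exponential variables. For $\tau>0$, the Laplace transform $E_X\exp(-\tau\sum_j\Sigma^{(j)})$ is the probability that none of the events $\{\tau\Sigma^{(j)}>\mathcal E_j'\}$ occurs.

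These events are contained in the $E_j$ and have the same dependence structure. By Lemma 3.3, their probabilities sum to

$$M_n(u)\{1-E\exp(-\tau c_p\mathcal E^{p+1/2})+o(1)\}.$$

Since $M_n(u)\to_pe^{-x}$, (3.4) and (3.5) give the required Laplace transform. The last statement follows from (4.2). □

## 6. Proof of Lemmas 3.1–3.4

We use the notation of the Appendix. There, $|H|_p$ is the $\ell^p$-norm of the absolute row sums of $H$, and $\langle H,D\rangle=E_XV(H)V(D)$, with norm $\|H\|$. Further, $\Psi(H)=\log E_Xe^{V(H)}$ and $R(H)=\Psi(H)-\frac12\langle H,H\rangle$.

**Proof of Lemma 3.1.** Let $N\Gamma_s$ be the largest absolute difference between the number of $x_i$ in a subinterval of $[s-4,s+4]$ and its expectation. Apply Bernstein's inequality to the total count in $[s-4,s+4]$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on that count. This gives

$$P(\Gamma_s>z)\le Ce^{-cNz^2},\qquad0\le z\le1. \tag{6.1}$$

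For $s,s'\in J$ with $|s-s'|\le1$, we have $\Delta_{s'}\le N^{-1}+C(\omega+\Gamma_s)$. A union bound over a unit grid therefore yields $P(\mathcal G^c)\le C\ell\exp(-ca_n^2/\delta)$. This proves the first claim.

Now let $\Delta_s\le\eta$. If $\chi$ has bounded variation and vanishes outside $[s-3,s+3]$, writing it as a signed mixture of indicators of intervals gives

$$N_s^{-1}\sum_i\chi(x_i)=\int\chi+O(\Delta_s\operatorname{TV}(\chi)). \tag{6.2}$$

The matrix $B=B(s)$ has bounded entries and $O(N)$ nonzero rows. Let $d=B\mathbf 1$. By (6.2),

$$d_i=N_s\{\phi(x_i-s)+O(\Delta_s)\},\qquad(Bd)_i=N_s^2\{\psi(x_i-s)+O(\Delta_s)\}. \tag{6.3}$$

Hence, by (A.2),

$$\sigma^2(s)=\tfrac13N_s^3\Big\{\int\phi^2+O(\Delta_s)\Big\},\qquad|A(s)|_p=O(N^{1/p-1/2}). \tag{6.4}$$

The definitions give

$$Z_n(hs)=\sqrt{\frac{n-2}{n-1}}\;\frac{V(B)}{\{\frac13(\sum_id_i^2-\sum_{i,j}B_{ij}^2)\}^{1/2}} .$$

The expression in braces is $\sigma^2(s)+O(N^2)$, so $Z_n(hs)=(1+O(1/N))W(s)$.

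Next we compute the fourth cumulant. Write $V(B)=V_1+V_2$ for the linear and degenerate parts in (A.1), and expand by multilinearity. A joint cumulant of variables $\xi_i$ and $w(\xi_i,\xi_j)$ vanishes if some index occurs in only one of them, or if they split into two independent groups.

A nonzero term with $j$ factors from $V_2$ therefore has at most $\lfloor(4+j)/2\rfloor$ distinct indices, and its coefficient is $O(N^{4-j})$. The terms with $j\ge3$ thus contribute $O(N^4)$. So do those with $j=2$ and only two indices.

For the remaining terms, we use

$$\operatorname{cum}_4(\xi_1)=-\tfrac2{15},\qquad E[\xi_2w(y,\xi_2)]=\tfrac12(y^2-\tfrac13),\qquad\operatorname{var}(\xi_1^2)=\tfrac4{45}.$$

These identities give

$$\operatorname{cum}_4(V_1)=-\tfrac2{15}\sum_id_i^4,\qquad\operatorname{cum}(V_1,V_1,V_1,V_2)=\tfrac2{15}\sum_id_i^2(Bd)_i,$$

$$\operatorname{cum}(V_1,V_1,V_2,V_2)=\tfrac2{45}\sum_i(Bd)_i^2+O(N^4).$$

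Adding them with weights $1$, $4$ and $6$, and using (6.2)–(6.4), we obtain

$$\operatorname{cum}_4(W(s))=24\{\kappa+O(\Delta_s)\}/N_s .$$

By (A.4), for complex $|\theta|\le3u$,

$$\Psi(\theta A(s))=\frac{\theta^2}2+\frac{\{\kappa+O(\Delta_s)\}\theta^4}{N_s}+O(u^2\delta^4).$$

Cauchy's estimates allow us to differentiate this expansion on $[0,2u]$, where the second derivative is $1+O(\delta^2)$. The equation $\partial_\theta\Psi(\theta A(s))=u$ thus has a unique root $\theta_s$, which satisfies (3.2). Finally, $I_s(u)=u^2-\Psi(uA(s))+O((\theta_s-u)^2)$, and this gives (3.1). □

The next two proofs need estimates on the dependence on $s$. Fix a design in $\mathcal G$. Let $\mu=|dk'|$ be the variation measure of $k'$, let $\mu_i$ be its image under $y\mapsto x_i-y$, and put

$$\nu=\text{Lebesgue measure}+N^{-1}\sum_i\mu_i .$$

The function $B$ is Lipschitz, and it is differentiable except at the countably many atoms of $\nu$. Derivatives are taken only at non-atoms. For $0<s'-s\le1$,

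$$|B'(s)|_p=O(N^{1+1/p}),\qquad|B'(s)-B'(s')|_1\le CN^2\nu([s,s']).$$

Since $\sigma'=\langle A,B'\rangle$ and $A'=(B'-\langle A,B'\rangle A)/\sigma$, it follows from (A.3) and (6.4) that

$$\langle A,A'\rangle=0,\qquad|A'|_p=O(N^{1/p-1/2}),\qquad|A'(s)-A'(s')|_1\le C\sqrt N\,\nu([s,s']). \tag{6.5}$$

As $q'=2k=\int\operatorname{sign}(\cdot-y)k'(y)\,dy$, (6.2) gives

$$(B'(s)\mathbf1)_i=-N_s\{\phi'(x_i-s)+O(\eta)\}.$$

Since $\int\phi\phi'=0$, we have $\sigma'/\sigma=O(\eta)$. Put $\rho(r)=\int\phi(x)\phi(x-r)\,dx/\int\phi^2$. Using (A.2), (6.2) and the bounded variation of $\phi'$, we get, for $|s-s'|\le8$,

$$\langle A(s),A(s')\rangle=\rho(s-s')+O(\eta),\qquad\langle A'(s),A'(s')\rangle=\lambda+O(\eta+|s-s'|). \tag{6.6}$$

The saddlepoint $\theta_s$ solves $\theta+\nabla R(\theta A(s))[A(s)]=u$. By (A.4) and (6.5), the left side has derivative $1+o(1)$ in $\theta$ and $O(u\delta^2)$ in $s$. Hence $\theta_s$ is Lipschitz, and $\theta_s'=O(u\delta^2)$. Put

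$$H_s=\theta_sA(s),\qquad D_s=H_s'/u,\qquad\gamma(s)=\log g(s)=\Psi(H_s)-\theta_su.$$

Then

$$|H_s|_\infty=O(\delta),\qquad|H_s|_2=O(u),\qquad\|H_s\|\sim u, \tag{6.7}$$

$$|D_s|_\infty=O(N^{-1/2}),\qquad|D_s|_2=O(1),\qquad\langle H_s,D_s\rangle=o(u),\qquad\langle D_s,D_{s'}\rangle=\lambda+o(1)+O(|s-s'|), \tag{6.8}$$

the last for $|s-s'|\le8$. Because $\phi$ has compact support, $|\rho(r)|<1$ for $r\ne0$. Integrating the last relation in (6.8) for small $|s-s'|$, and using (6.6) otherwise, we obtain

$$\|H_s-H_{s'}\|\ge cu|s-s'|,\qquad\|H_s+H_{s'}\|\ge cu\qquad(|s-s'|\le8). \tag{6.9}$$

**Proof of Lemma 3.2.** The saddlepoint equation and $\langle A,A'\rangle=0$ give

$$\gamma'(s)=\theta_s\nabla R(H_s)[A'(s)].$$

By (A.4) and (6.5), $|\gamma'|\le Cu\delta^3\sqrt N\le Cu^2\delta^2$. This proves the first claim. In the same way, for $0<s'-s\le1$,

$$\begin{aligned}|\gamma'(s)-\gamma'(s')|&\le C\delta^3\sqrt N|\theta_s-\theta_{s'}|+Cu\delta^2\sqrt N|H_s-H_{s'}|_\infty+Cu\delta^3|A'(s)-A'(s')|_1\\&\le Cu^2\delta^2\,\nu([s,s']).\end{aligned}$$

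Thus $\gamma'$ has bounded variation, and integration by parts yields

$$\int_J\frac{g'^2}g=\int_J\gamma'\,dg\le Cu^2\delta^2\Big(\max_Jg+\int_Jg\,d\nu\Big).$$

By (3.1), $\max_Jg\le\ell^{-1+o(1)}\int_Jg$. The Cauchy–Schwarz inequality now gives

$$\Theta(J)^2\le C\delta^2\Big\{1+\frac1N\sum_i\frac{\int_Jg\,d\mu_i}{\int_Jg}\Big\}. \tag{6.10}$$

It remains to bound the expectation of the sum. Let a superscript $(i)$ indicate that the $i$th observation has been deleted. On $\mathcal G$, we have $|B-B^{(i)}|_1=O(N)$. By (A.3), this implies $\sigma^{(i)}/\sigma=1+O(1/N)$ and $|A-A^{(i)}|_1=O(N^{-1/2})$.

Consequently, (A.3) and (A.4) give

$$|\Psi(\theta A)-\Psi(\theta A^{(i)})|\le Cu^2/N=o(1),\qquad0\le\theta\le2u.$$

Both saddlepoints lie in $[0,2u]$, so $\frac12\le g/g^{(i)}\le2$ on $J$ for large $n$.

Let $\tilde g_i=g^{(i)}1_J/\int_Jg^{(i)}$, again with $0/0=0$. This function does not depend on $x_i$, and its integral is at most one. Within distance one of $J$, the density of $x_i$ is at most $Ch$. Therefore

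$$E\Big[\frac{\int_Jg\,d\mu_i}{\int_Jg};\mathcal G\Big]\le4\int E\,\tilde g_i(x_i-y)\,\mu(dy)\le Ch.$$

Summing over $i$ in (6.10) proves the lemma. □

**Proof of Lemma 3.3.** Put

$$\zeta(s)=\theta_s(W(s)-u)=V(H_s)-\Psi(H_s)+\gamma(s).$$

Let $\bar V_s(D)=V(D)-\nabla\Psi(H_s)[D]$. Then

$$\zeta'(s)=u\bar V_s(D_s)+\gamma'(s).$$

By (6.7) and (6.8), Lemma A.2 applies to $(H_s,D_s)$ with $v=\lambda$. As that lemma holds along arbitrary sequences, its conclusions are uniform in $s$.

*Upper bound.* Fix $y\in(0,1]$, and let $s_0$ be the left endpoint of $\mathcal J$. If $\max_{\mathcal J}\zeta>0$, then either $\zeta(s_0)>-y$ or

$$\int_{\mathcal J}\zeta'(s)_+1\{-y<\zeta(s)\le0\}\,ds\ge y.$$

By Lemma A.2(a), the first event has probability at most $Cg(s_0)/u\le Cu^{-1}\int_{\mathcal J}(g+|g'|)$. Lemma A.2(b), with uniform integrability supplied by part (a), gives

$$E_X[\zeta'(s)_+;-y<\zeta(s)\le0]\le(1+o(1))\frac{(e^y-1)g(s)}{\sqrt{2\pi}\,u}\Big\{u\sqrt{\frac\lambda{2\pi}}+|\gamma'(s)|\Big\}.$$

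Integrate over $\mathcal J$, apply Markov's inequality, and let $y\to0$ sufficiently slowly. This proves (a).

*Sojourn times.* Assume now that $\Theta(\mathcal J)\to0$, and put $\Sigma_p=u\int_{\mathcal J}\zeta_+^p$. By Lemma A.2(b),

$$E_X\Sigma_0\sim(2\pi)^{-1/2}\int_{\mathcal J}g.$$

Define a probability measure for the pair $(s,\xi)$, where $s\in\mathcal J$ and $\xi=(\xi_1,\dots,\xi_n)$, by

$$\mathbb Q(ds,d\xi)=u\,1\{\zeta(s)>0\}\,ds\,P_X(d\xi)\big/E_X\Sigma_0 .$$

For bounded measurable $\varphi$,

$$E_X[\varphi(\Sigma_p);\Sigma_0>0]=E_X\Sigma_0\cdot E_{\mathbb Q}[\varphi(\Sigma_p)/\Sigma_0]. \tag{6.11}$$

We shall show that, under $\mathbb Q$,

$$(\Sigma_0,\Sigma_p)\to_d\Big(\int(\zeta_\infty)_+^0,\int(\zeta_\infty)_+^p\Big),\qquad\zeta_\infty(r)=\mathcal E+\sqrt\lambda\,\mathcal Nr-\tfrac12\lambda r^2 . \tag{6.12}$$

*Behavior near $s$.* Under $\mathbb Q$, the point $s$ has density $(1+o(1))g/\int_{\mathcal J}g$. For fixed $L$,

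$$\int_{\mathcal J}\ \sup_{s'\in\mathcal J,\,|s'-s|\le L/u}|g(s')-g(s)|\,ds\le2L\,\Theta(\mathcal J)\int_{\mathcal J}g,\qquad\max_{\mathcal J}g=o(u)\int_{\mathcal J}g.$$

Hence $[s-L/u,s+L/u]\subset\mathcal J$ with $\mathbb Q$-probability tending to one. Moreover, $\gamma(s+r/u)-\gamma(s)\to0$ in $\mathbb Q$-probability for every fixed $r$.

Put $D=H_{s+r/u}-H_s=\int_0^rD_{s+y/u}\,dy$. By (6.8), $\|D\|^2\to\lambda r^2$ and $\|D-rD_s\|\to0$. By (A.5),

$$\zeta(s+r/u)=\zeta(s)+\bar V_s(D)-\tfrac12\lambda r^2+\gamma(s+r/u)-\gamma(s)+o(1).$$

Apply Lemma A.2(b) to $D_s$, and also to $D-rD_s$ with $v=0$. We find that, under $\mathbb Q$,

$$\zeta(s+r/u)=\zeta(s)+r\bar V_s(D_s)-\tfrac12\lambda r^2+o_p(1),\qquad(\zeta(s),\bar V_s(D_s))\to_d(\mathcal E,\sqrt\lambda\,\mathcal N). \tag{6.13}$$

*Behavior away from $s$.* For $s,s'\in\mathcal J$, let $H=(H_s+H_{s'})/2$. We have $|H_s-H_{s'}|_2\le Cu|s-s'|$. Thus (A.5) and (6.9) imply

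$$\Psi(H)\le\tfrac12\{\Psi(H_s)+\Psi(H_{s'})\}-cu^2(s-s')^2.$$

Lemma A.2(a) then gives, for $y\ge0$,

$$P_X\{\zeta(s)+\zeta(s')>2y\}\le Cu^{-1}\sqrt{g(s)g(s')}\,e^{-y-cu^2(s-s')^2}.$$

On $\{\zeta(s)>0\}$, we have $\zeta(s')_+^p\le(\zeta(s)+\zeta(s'))_+^p$. Using $2\sqrt{g(s)g(s')}\le g(s)+g(s')$ and integrating, we obtain, for all $L\ge0$,

$$E_{\mathbb Q}\Big[u\int_{s'\in\mathcal J,\,|s'-s|>L/u}\zeta(s')_+^p\,ds'\Big]\le C\int_L^\infty e^{-cr^2}dr, \tag{6.14}$$

where $C$ may depend on $p$.

With $L=0$ and $2p$ in place of $p$, (6.14) bounds the local integrands in $L^2$. Also, $P(\zeta_\infty(r)=0)=0$ for every $r$. Hence (6.13) and Fubini's theorem give joint convergence of the integrals over $|r|\le L$. Letting $L\to\infty$ in (6.14) proves (6.12).

*Conclusion.* The parabola $\zeta_\infty$ has height $\mathcal H=\mathcal E+\mathcal N^2/2$, which has the gamma distribution with shape $3/2$. Moreover, $\int(\zeta_\infty)_+^p=c_p\mathcal H^{p+1/2}$, and

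$$E\big[(c_0\mathcal H^{1/2})^{-1}\big]=\sqrt{\lambda/(2\pi)},\qquad\text{where here }c_0=2\sqrt{2/\lambda}.$$

Fatou's lemma in (6.11) gives $P_X(\Sigma_0>0)\ge(1+o(1))M(\mathcal J)$. Together with (a), this proves the first part of (b).

It also shows that $E_{\mathbb Q}[1/\Sigma_0]$ converges to the mean of the limit, so $1/\Sigma_0$ is uniformly integrable under $\mathbb Q$. We may therefore pass to the limit in (6.11) for every bounded continuous $\varphi$. Weighting the law of $\mathcal H$ by $\mathcal H^{-1/2}$ gives the standard exponential law. Since $\theta_s\sim u$, the second part of (b) follows. □

**Proof of Lemma 3.4.** The variable $g(s)1\{\Delta_s\le\eta\}$ depends only on the design points in $[s-3,s+3]$. By (3.1), it is at most $e^{-u^2/2}\ell^{o(1)}$, and $\bar M_n(u)=e^{-u^2/2}\ell^{1+o(1)}$.

The total variation distance between the binomial law with parameters $n,p$ and the Poisson law with mean $np$ is at most $p$ (Barbour and Hall, 1984). The design points in two disjoint windows are therefore within total variation distance $Ch$ of a Poisson process, under which the windows are independent.

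For $|s-s'|>6$, the covariance of the corresponding two variables is thus at most $Che^{-u^2}\ell^{o(1)}$ in absolute value. Hence

$$\operatorname{var}\tilde M_n(u)\le C(\ell+\ell^2h)e^{-u^2}\ell^{o(1)}=o(\bar M_n(u)^2).$$

For the expansion, put $\Upsilon=\sqrt N\min(\Gamma_s,1)$. On $\{\Delta_s\le\eta\}$, the remainder in (3.1) is at most $Cr_n+o(1)+y\Upsilon$ in absolute value, where $y=Cu\delta^3$. By (6.1) and Jensen's inequality,

$$Ee^{y\Upsilon}\le e^{C(y+y^2)},\qquad E[e^{-y\Upsilon};\Delta_s\le\eta]\ge(1-o(1))e^{-Cy}.$$

Since $y+y^2=O(\delta^2+u^2\delta^4)$, it follows that

$$E[g(s);\Delta_s\le\eta]=\exp\Big\{-\frac{u^2}2+\frac{\kappa u^4}{N_s}+O(r_n)+o(1)\Big\}.$$

Integration over $J$ gives (3.3). □

## Appendix

Here all matrices are antisymmetric and nonrandom, and expectations refer to $\xi_1,\dots,\xi_n$. The function $w(y,y')=\operatorname{sign}(y-y')-y+y'$ has mean zero in each argument, and $Ew(\xi_1,\xi_2)^2=\frac13$. The Hoeffding decomposition is

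$$V(H)=\sum_i(H\mathbf1)_i\xi_i+\sum_{i<j}H_{ij}w(\xi_i,\xi_j). \tag{A.1}$$

It gives

$$\langle H,D\rangle:=EV(H)V(D)=\tfrac13\sum_i(H\mathbf1)_i(D\mathbf1)_i+\tfrac13\sum_{i<j}H_{ij}D_{ij}. \tag{A.2}$$

We extend this form bilinearly to complex matrices, and write $\|H\|^2=\langle H,H\rangle$ for real $H$. Let $|H|_p$ be the $\ell^p$-norm of $(\sum_j|H_{ij}|)_i$, and let $p,p'\in[1,\infty]$ be conjugate exponents.

We use the following inequality of Féray, Méliot and Nikeghbali (2016, Chapter 9); see also Döring, Jansen and Schubert (2022). Suppose that $r$ random variables are bounded by one and have a dependency graph, meaning that two disjoint sets of variables with no edge between them are independent. Then their joint cumulant is at most $2^{r-1}$ times the number of spanning trees of the graph, in absolute value.

**Lemma A.1.** *For $r\ge2$ and complex matrices $H_1,\dots,H_r$,*

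$$|\operatorname{cum}(V(H_1),\dots,V(H_r))|\le2e^2(4e)^{r-2}(r-2)!\;|H_1|_p|H_2|_{p'}\prod_{l\ge3}|H_l|_\infty .$$

**Proof.** Expand the cumulant over unordered pairs $e_1,\dots,e_r$ of indices. The corresponding signs have a dependency graph in which $l$ and $l'$ are joined when $e_l\cap e_{l'}\ne\emptyset$. The cumulant is therefore bounded by $2^{r-1}$ times a sum, over the $r^{r-2}$ trees on $\{1,\dots,r\}$, of

$$\sum_{e_1,\dots,e_r}\prod_l|H_l(e_l)|\prod_{\{l,l'\}\text{ an edge}}1\{e_l\cap e_{l'}\ne\emptyset\}.$$

Fix a tree, and successively sum out the leaves that are not on the path from $1$ to $2$. Each such vertex $l$ contributes a factor of at most $2|H_l|_\infty$.

On the remaining path, use $1\{e\cap e'\ne\emptyset\}\le\sum_i1\{i\in e\}1\{i\in e'\}$. The sum is then at most $\alpha_1^{\mathsf T}(\prod_l\mathcal M_l)\alpha_2$, where the product runs along the interior of the path and

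$$\alpha_l(i)=\sum_{e\ni i}|H_l(e)|,\qquad\mathcal M_l(i,i')=\sum_{e\supset\{i,i'\}}|H_l(e)|.$$

The matrix $\mathcal M_l$ is symmetric and nonnegative, with row sums $2\alpha_l(i)$. Its norm on every $\ell^p$ is thus at most $2|H_l|_\infty$. Hölder's inequality and the bound $r^{r-2}\le e^r(r-2)!$ complete the proof. □

In particular,

$$|\langle H,D\rangle|\le C|H|_p|D|_{p'}. \tag{A.3}$$

For complex $H$ with $|H|_\infty\le1/(8e)$, the cumulant series converges and defines an analytic logarithm $\Psi(H)$ of $Ee^{V(H)}$. The symmetry $\xi\mapsto-\xi$ shows that all odd cumulants vanish. Summing the series, we find that $R(H)=\Psi(H)-\frac12\langle H,H\rangle$ satisfies

$$\begin{gathered}|\nabla R(H)[D]|\le C|H|_\infty^2|H|_p|D|_{p'},\qquad|\nabla^2R(H)[D_1,D_2]|\le C|H|_\infty^2|D_1|_p|D_2|_{p'},\\ |R(H)-\tfrac1{24}\operatorname{cum}_4(V(H))|\le C|H|_\infty^4|H|_2^2 .\end{gathered} \tag{A.4}$$

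For real $H$, let $P_H$ be the law with density $e^{V(H)-\Psi(H)}$ relative to $P$. Put $\bar V(D)=V(D)-E_HV(D)$, and note that $E_HV(D)=\nabla\Psi(H)[D]$. If $D$ is complex and $|H|_\infty+|D|_\infty\le1/(8e)$, Taylor's formula gives

$$\begin{aligned}\log E_He^{\bar V(D)}&=\Psi(H+D)-\Psi(H)-\nabla\Psi(H)[D]\\&=\tfrac12\langle D,D\rangle+O\big((|H|_\infty+|D|_\infty)^2|D|_2^2\big).\end{aligned} \tag{A.5}$$

**Lemma A.2.** *Let $u\to\infty$, and let $H$ and $D$ be sequences of real matrices such that*

$$|H|_\infty+|D|_\infty\to0,\qquad|H|_2=O(u),\qquad\|H\|\ge cu,\qquad|D|_2=O(1).$$

*(a) Uniformly in real $z$,*

$$E[e^{|\bar V(D)|};V(H)>z]\le Cu^{-1}e^{\Psi(H)-z}.$$

*(b) Suppose also that $\|H\|\sim u$, $\langle H,D\rangle=o(u)$ and $\|D\|^2\to v\ge0$. Let $z=E_HV(H)+x$ with $x$ fixed. Then*

$$P(V(H)>z)\sim\frac{e^{\Psi(H)-z}}{\sqrt{2\pi}\,u}.$$

*Conditionally on $V(H)>z$, the pair $(V(H)-z,\bar V(D))$ converges in law to $(\mathcal E,\sqrt v\,\mathcal N)$.*

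**Proof.** By (A.5), $|E_{H+D}e^{i\tau V(H)}|\le e^{-c\tau^2u^2}$ for $|\tau|\le1$. Esseen's (1968) inequality bounds the probability of any unit interval by a constant times the integral over $[-1,1]$ of the modulus of the characteristic function. Hence

$$\sup_yP_{H+D}\{y\le V(H)\le y+1\}\le C/u. \tag{A.6}$$

Now

$$E[e^{\bar V(D)};V(H)>z]=e^{\Psi(H)-z}\;E_He^{\bar V(D)}\;E_{H+D}[e^{-(V(H)-z)};V(H)>z].$$

The second factor is bounded by (A.5), and the third is $O(1/u)$ by (A.6). Repeating the argument with $-D$ proves (a).

For (b), let $\mu_n$ be $\sqrt{2\pi}\,u$ times the law of $(\bar V(H),\bar V(D))$ under $P_H$. For fixed $L$ and $\tau'$, (A.5) gives, uniformly in $|\tau|\le Lu$,

$$E_H\exp\{i\tau\bar V(H)/u+i\tau'\bar V(D)\}=\exp\{-\tfrac12\tau^2-\tfrac12v\tau'^2+o(1+\tau^2)\}.$$

Let $\chi$ be continuous and integrable, with a compactly supported Fourier transform. Fourier inversion and dominated convergence yield

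$$\int\chi(y)e^{i\tau'y'}\,\mu_n(dy,dy')\to e^{-v\tau'^2/2}\int\chi .$$

As in the standard proof of the local limit theorem, apply this to $\chi(y)=e^{i\tau y}\chi_0(y)$, where $\chi_0(y)=\{\sin^2y+\sin^2(\sqrt2y)\}/y^2>0$. Lévy's continuity theorem shows that $\chi_0\mu_n$ converges weakly to $\chi_0(y)\,dy\otimes N(0,v)$. Thus $\mu_n$ converges weakly to $dy\otimes N(0,v)$ on every strip in which $y$ is bounded.

Finally, for bounded continuous $\varphi$,

$$E[\varphi(V(H)-z,\bar V(D));V(H)>z]=\frac{e^{\Psi(H)-z}}{\sqrt{2\pi}\,u}\int_{y>x}\varphi(y-x,y')e^{-(y-x)}\,\mu_n(dy,dy').$$

By (A.6) with $D=0$, the region $y>x+L$ contributes $O(e^{-L})$ to the integral. This proves (b). □

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* **17** 9–25.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* **95** 473–480.

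Berman, S. M. (1982). Sojourns and extremes of stationary processes. *Ann. Probab.* **10** 1–46.

Chamandy, N., Worsley, K. J., Taylor, J. and Gosselin, F. (2008). Tilted Euler characteristic densities for central limit random fields, with application to "bubbles". *Ann. Statist.* **36** 2471–2507.

Chen, X. and Kato, K. (2020). Jackknife multiplier bootstrap: finite sample approximations to the U-process supremum with applications. *Probab. Theory Related Fields* **176** 1097–1163.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* **35** 729–776.

Döring, H., Jansen, S. and Schubert, K. (2022). The method of cumulants for the normal approximation. *Probab. Surv.* **19** 185–270.

Dümbgen, L. (2002). Application of local rank tests to nonparametric regression. *J. Nonparametr. Stat.* **14** 511–537.

Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

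Féray, V., Méliot, P.-L. and Nikeghbali, A. (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations.* Springer, Cham.

Ghosal, S., Sen, A. and van der Vaart, A. W. (2000). Testing monotonicity of regression. *Ann. Statist.* **28** 1054–1082.

Imai, S. and Koike, Y. (2025). Gaussian approximation for high-dimensional U-statistics with size-dependent kernels. arXiv:2504.10866.

Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* **124** 2824–2867.

Lee, S., Linton, O. and Whang, Y.-J. (2009). Testing for stochastic monotonicity. *Econometrica* **77** 585–602.

Liu, S., Shao, Q.-M. and Xu, J. (2026). Cramér-type moderate deviation for double index permutation statistics. arXiv:2603.25459.

Nardi, Y., Siegmund, D. O. and Yakir, B. (2008). The distribution of maxima of approximately Gaussian random fields. *Ann. Statist.* **36** 1375–1403.
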